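\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{alg}{Algorithm}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\begin{frontmatter}
\title{Basis Adaptive Polynomial Chaos with Unranked Bounded Inputs: Nearly Linear Sample Size, and Log-Star Dimension Scaling for a Smooth Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Basis adaptive polynomial chaos methods choose their basis from evaluations of a quantity of interest, usually with no guarantee that a good basis is found. We give such a guarantee for bounded functions of $d$ inputs ranging over a box. A randomized adaptive method uses $n\log d$ evaluations, up to factors polylogarithmic in $n$, in $\log d$ and in the number of bits of precision requested, and runs in polynomial time. With high probability its uniform error is, up to that precision, at most $n^C$ times the error of the best downward closed basis of size $n$. The constant $C$ is absolute but very large, and some power of $n$ is unavoidable. The proof rests on a dimension-free Nikolskii inequality in $L^q$, for a small $q>0$, whose constant is the size of the basis. We then study the smooth class for which Hampton and Doostan proposed dimension independent recovery, taking uniform inputs of unknown ranking and exact evaluations. Let $n_\star$ be the size of the anisotropic order basis that a known ranking would suggest for a small accuracy $\epsilon$, and let $d$ be at least the number of inputs in that basis. Up to powers of $\log(1/\epsilon)$, the optimal number of evaluations is $n_\star+\log^*d$, where $\log^*$ is the iterated logarithm. Thus no method is dimension independent on this class, although adaptive sampling misses only by $\log^*d$.
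\end{abstract}
\begin{keyword}
Polynomial Chaos \sep Basis Adaptation \sep Adaptive Sampling \sep Lower Sets \sep Nikolskii Inequality \sep Sample Complexity
\end{keyword}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}

In uncertainty quantification, each evaluation of a Quantity of Interest (QoI) may require an expensive simulation, so the QoI is commonly replaced by a Polynomial Chaos (PC) expansion. When there are many inputs, an affordable expansion can contain only a tiny fraction of the polynomials of any given order. Which ones matter is rarely known beforehand, and has to be learned from the simulations.

We take the QoI to be a bounded Borel function $u:\Omega\to\mathbb{R}$, where $\Omega=[-1,1]^d$. The norm $\|\cdot\|$ is the supremum norm, which dominates the root-mean-square norm for every distribution of the inputs on $\Omega$. A finite set $\Lambda\subset\mathbb{N}_0^d$ is \emph{lower}, or downward closed, if $\bm{k}\in\Lambda$ and $\bm{k}'\le\bm{k}$ imply $\bm{k}'\in\Lambda$. Let $\cP_\Lambda$ be the span of the monomials with exponents in $\Lambda$. The benchmark for a method that adapts its basis is
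\begin{equation}
\label{eq:sigma}
\sigma_n(u):=\min\{\|u-f\| : f\in\cP_\Lambda,\ \Lambda\mbox{ lower},\ |\Lambda|\le n\}.
\end{equation}
The minimum covers every anisotropic order basis $\{\bm{k}:\sum_i k_i/p_i\le1\}$ with at most $n$ elements.

The BASE-PC method of Hampton and Doostan~\cite{HD} alternates between adjusting the orders $p_i$ and adding samples suited to the new basis. It uses no prior information on $u$, and performs well on a problem with $d=1000$. To explain this, Section~4.4 of~\cite{HD} considers expansions $u=\sum_{\bm{k}}u_{\bm{k}}\psi_{\bm{k}}$ in orthonormal polynomials for which, after normalization,
\begin{equation}
\label{eq:class}
|u_{\bm{k}}|\le\exp\Big(-\alpha\sum_{i=1}^d i^2k_{\phi(i)}\Big).
\end{equation}
Here $\alpha>0$, and the permutation $\phi$ ranks the inputs by importance. It is written as the identity in~\cite{HD}, but a method without prior information does not know it. Corollary~4 of~\cite{HD} gives a sample size independent of $d$, on the condition, among others, that the iteration has reached a good basis. Whether such a basis can be found is left open there. This raises two questions. Can a nearly best basis of size $n$ be found with about $n$ evaluations? Can the number of evaluations be independent of $d$?

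If $\Lambda$ is known, interpolation at $n$ points is stable, with Lebesgue constant at most $n^3$~\cite{CC}; see~\cite{HH} for smaller exponents in fixed dimension. If it is unknown, greedy enlargement of the basis~\cite{GG,CCS} is cheap, but can stall at small coefficients that conceal large ones. The dimension-robust guarantees for general lower sets that we know of come from least squares~\cite{CMN} and compressive sensing~\cite{CDTW,ABDM}. Up to logarithms, the latter use $n^{\log_23}$ Chebyshev samples or $n^2$ uniform samples. They optimize over a hyperbolic cross, whose size is not bounded by a polynomial in $n$ and $d$. Dimension-incremental methods~\cite{CIV,KPT} avoid this enumeration, but their proved sample sizes are superlinear in $n$.

On the second question, deterministic methods cannot converge uniformly on holomorphic classes in infinitely many unranked variables~\cite{ADM}. For randomized adaptive methods, the closest results concern sparse recovery from linear measurements. A dominant entry of a vector in $\mathbb{R}^d$ can be located with $O(\log\log d)$ measurements~\cite{IPW}, which is optimal if noise is spread over all entries~\cite{PW}. Condition (\ref{eq:class}) excludes such noise. Lower bounds for non-adaptive randomized methods on summable sequences are given in~\cite{KNW}.

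\subsection{Contributions of This Work}
\label{subsec:contrib}

We answer the first question affirmatively, in the uniform norm and with a polynomial stability factor. Theorem~\ref{thm:main} gives a polynomial-time method which, for any $u$ with $\sigma_n(u)\le2^P$, attains with high probability
\[
\|u-\hat u\|\le n^C\big(\sigma_n(u)+2^{-P}\big).
\]
It uses $n\log d$ evaluations, up to factors polylogarithmic in $n$, $P$ and $\log d$. No smoothness, saturation or ranking is assumed. Neither the factor $n\log d$ nor a power of $n$ in the error can be avoided (Proposition~\ref{prop:limits}).

The exponent $\log_23$ of the earlier work is the sharp exponent in the comparison of $\|f\|^2$ with the mean of $f^2$ under the Chebyshev measure $\nu$~\cite{CDTW,Mig}. Theorem~\ref{thm:nik} shows that it disappears for low moments. There is an absolute $q>0$ such that
\[
\|f\|^q\le|\Lambda|\int_\Omega|f|^q\,d\nu
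\]
for every lower set in every dimension and every $f\in\cP_\Lambda$. Our method validates a candidate basis with this moment.

We answer the second question negatively, and determine the true dependence on $d$. Consider the class (\ref{eq:class}) with Legendre polynomials, unknown $\phi$ and exact evaluations. Let $n_\star$ be the number of indices for which the right side of (\ref{eq:class}) is at least $\epsilon$. For small $\epsilon$ and $d\ge\sqrt{\log(1/\epsilon)/\alpha}$, Theorem~\ref{thm:dim} shows that the optimal number $N(\epsilon,d)$ of evaluations satisfies
\[
c_\alpha\,(n_\star+\log^*d)\le N(\epsilon,d)\le C_\alpha\big(n_\star\log^4n_\star+\sqrt{\log(1/\epsilon)}\,\log^*d\big).
\]
Here $\log^*d$ is the number of times $\log_2$ must be applied to $d$ to reach a value at most $1$. The lower bound covers all randomized adaptive methods. Non-adaptive methods need at least of order $(\log d)^{1/3}$ evaluations, so adapting the samples, as~\cite{HD} advocates, is necessary for this scaling. The same argument shows that no coefficient decay, however fast, gives dimension independence without a ranking.

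These are results on complexity, and the method is not yet practical, because our $q$ is extremely small and $C$ is of order $1/q$. The factor $n^C$ costs little asymptotically when $\sigma_n(u)$ decays faster than every power. For moderate algebraic rates the bounds of~\cite{CDTW,ABDM} remain better. The upper bounds do not cover unbounded inputs.

Several ingredients are borrowed. Searching over prefixes of a multi-index, with the remaining variables set at random, goes back to~\cite{Zippel,KM} and underlies~\cite{CIV,KPT}. The hierarchical interpolation is that of~\cite{CCS,CC}. Grouping variables to isolate the important ones is used in~\cite{DPW}, and locating an entry from the ratio of two measurements is due to~\cite{IPW}. To our knowledge, the moment inequality, the allocation of samples in the search, and the lower bound argument of Lemma~\ref{lem:hide} are new.

Section~\ref{sec:impl} describes the method, Section~\ref{sec:ex} motivates its design with three examples, and Section~\ref{sec:theory} contains the theorems and proofs.

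\section{Implementation Details}
\label{sec:impl}

The method takes a basis size $n\ge2$, an integer precision $P\ge1$ and a failure probability $\delta\in(0,1)$. After adding dummy inputs we may assume $d=2^D$ with $D\ge1$. Let $q$ be the constant of Theorem~\ref{thm:nik}, and set $B=\lceil\log_2n\rceil$ and
\begin{equation}
\label{eq:params}
R=\Big\lceil16\log\frac{2(2P+1)n(B+1)^2(D+1)}{\delta}\Big\rceil,\qquad N_0=44RnB^2D.
\end{equation}

\subsection{Basis Evaluation}
\label{subsec:basis}

Let $t_0=1,t_1,t_2,\ldots$ be an $\Re$-Leja sequence in $[-1,1]$. Let $I_k$ be interpolation at $t_0,\ldots,t_k$, with $I_{-1}=0$. We need only the following fact, proved in~\cite{CC} and recalled in~\cite[Section~1.1]{Chkifa}: the operator $I_k-I_{k-1}$ has norm at most $(k+1)^2$ on $C[-1,1]$.

Let $h_k$ be the polynomial $\prod_{l<k}(\xi-t_l)$ divided by its supremum norm. Then $(I_k-I_{k-1})g=\lambda_k(g)h_k$, where $\lambda_k$ combines the values at $t_0,\ldots,t_k$ with weights of total modulus at most $(k+1)^2$. Moreover $\lambda_k(h_l)$ is $1$ if $k=l$ and $0$ otherwise. Define
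\[
h_{\bm{k}}(\bm{\xi})=\prod_ih_{k_i}(\xi_i),\quad c_{\bm{k}}(u)=(\lambda_{k_1}\otimes\cdots\otimes\lambda_{k_d})u,\quad w(\bm{k})=\prod_i(k_i+1).
\]
Then
\begin{equation}
\label{eq:coef}
|c_{\bm{k}}(u)|\le w(\bm{k})^2\|u\|.
\end{equation}
If $\Lambda$ is lower, then $w(\bm{k})\le|\Lambda|$ on $\Lambda$. The operator $I_\Lambda u=\sum_{\bm{k}\in\Lambda}c_{\bm{k}}(u)h_{\bm{k}}$ reproduces $\cP_\Lambda$, interpolates $u$ at the points $\bm{t}_{\bm{k}}=(t_{k_1},\ldots,t_{k_d})$ for $\bm{k}\in\Lambda$, and satisfies
\begin{equation}
\label{eq:leb}
\|I_\Lambda u\|\le|\Lambda|^3\max_{\bm{k}\in\Lambda}|u(\bm{t}_{\bm{k}})|.
\end{equation}

We organize the candidate indices into \emph{cells}. A dyadic interval is a set obtained from $\{1,\ldots,d\}$ by repeated halving. A cell is a pair $v=(\bm{a},J)$, where $J=\{i,\ldots,j\}$ is a dyadic interval and $\bm{a}$ is a multi-index supported in $\{1,\ldots,i-1\}$ with $w(\bm{a})\le n$. We identify $v$ with the set
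\[
\{\bm{k}: k_l=a_l\mbox{ for all }l<i,\mbox{ and }k_l\ne0\mbox{ for some }l\in J\}.
\]
The root $v_0=(\bm{0},\{1,\ldots,d\})$ consists of all nonzero indices. If $|J|>1$, then $v$ is the disjoint union of the cells $(\bm{a},J')$, where $J'$ runs over the two halves of $J$. If $J=\{j\}$, let $\mathcal{J}_j$ be the partition of $\{j+1,\ldots,d\}$ into maximal dyadic intervals, of which there are at most $D$. Apart from indices with $w(\bm{k})>n$, the cell $v$ is then the disjoint union of
\begin{equation}
\label{eq:split}
\{\bm{a}+l\bm{e}_j\}\quad\mbox{and}\quad(\bm{a}+l\bm{e}_j,J'),\qquad l\ge1,\ \ w(\bm{a}+l\bm{e}_j)\le n,\ \ J'\in\mathcal{J}_j.
\end{equation}
In both cases we call the smaller cells the \emph{children} of $v$.

Let $F_{\bm{a},i}u$ be the result of applying $\lambda_{a_1}\otimes\cdots\otimes\lambda_{a_{i-1}}$ to the first $i-1$ variables of $u$. Its value at $\bm{\xi}$ requires $u$ at the points
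\[
[\bm{a}',i,\bm{\xi}]:=(t_{a'_1},\ldots,t_{a'_{i-1}},\xi_i,\ldots,\xi_d),\qquad\bm{a}'\le\bm{a}.
\]
For $v=(\bm{a},\{i,\ldots,j\})$ and a finite set $S\subset v$, the \emph{residual} is
\[
r_{v,S}(u)=F_{\bm{a},i}u-F_{\bm{a},j+1}u-\sum_{\bm{k}\in S}c_{\bm{k}}(u)h_{\bm{k}-\bm{a}}.
\]
For a polynomial $f$, the residual consists of exactly those terms in the cell that $S$ misses:
\begin{equation}
\label{eq:res}
r_{v,S}(f)=\sum_{\bm{k}\in v\setminus S}c_{\bm{k}}(f)h_{\bm{k}-\bm{a}}.
\end{equation}

\subsection{Sample Generation}

Let $\nu$ be the law of $(\cos\theta_1,\ldots,\cos\theta_d)$ for independent uniform angles. For each \emph{level} $b=0,\ldots,B$ we draw a set $X_b$ of $R2^b$ points from $\nu$, all independently. We write
\[
\cN(g)=\int_\Omega|g|^q\,d\nu,\qquad\cN_b(g)=\frac1{|X_b|}\sum_{\bm{\xi}\in X_b}|g(\bm{\xi})|^q.
\]
Both are subadditive in $g$, since $q\le1$. The same sets $X_b$ serve all cells and all iterations. Every value of $u$ is stored, so only distinct points are counted.

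\subsection{Basis Identification}

Fix a tolerance $\tau>0$ and put $\eta=(2n^3\tau)^q$. The function \textit{basis\_search}$(v,b)$ looks for the significant indices in $v$, on the guess that there are at most $2^b$ of them. It first tries the guess $2^{b-1}$ and validates the outcome on $X_b$. It spends more only if validation fails.

\begin{alg}
\label{alg:search}
\textit{basis\_search}$(v,b)$, where $v=(\bm{a},J)$. Returns a set $S(v,b)\subset v$, which is stored for later calls with the same tolerance.
\begin{enumerate}
\item If $b<0$, return $\emptyset$.
\item Set $S=\textit{basis\_search}(v,b-1)$.
\item If $\cN_b(r_{v,S}(u))\le2\cdot32^b\eta$, return $S$.
\item Otherwise \emph{open} $v$ at level $b$, as follows.
\begin{enumerate}
\item If $|J|>1$, return the union of \textit{basis\_search}$(v',b)$ over the two children $v'$.
\item If $J=\{j\}$, consider each $\bm{k}=\bm{a}+l\bm{e}_j$ with $1\le l\le2^b$ and $w(\bm{k})\le n$. Retain $\bm{k}$ if $|c_{\bm{k}}(u)|>n^2\tau$. In either case call \textit{basis\_search}$((\bm{k},J'),b-\lfloor\log_2l\rfloor)$ for each $J'\in\mathcal{J}_j$. Return the retained indices together with the outputs of these calls.
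\end{enumerate}
\end{enumerate}
\end{alg}

\subsection{Main Iteration}

The appropriate tolerance is $\sigma_n(u)$, which is unknown. We lower $\tau$ until the basis or the sample pool becomes too large.

\begin{alg}
\label{alg:main}
\textit{main\_loop}$(n,P,\delta)$.
\begin{enumerate}
\item Draw $X_0,\ldots,X_B$ and set $\hat\Lambda=\{\bm{0}\}$.
\item For $\tau=2^P,2^{P-1},\ldots,2^{-P}$, replace $\hat\Lambda$ by the smallest lower set containing $\hat\Lambda$ and \textit{basis\_search}$(v_0,B)$. Leave the loop, keeping the previous $\hat\Lambda$, as soon as this would give $|\hat\Lambda|>n$ or bring the total number of evaluations above $N_0$.
\item Return $\hat u=I_{\hat\Lambda}u$.
\end{enumerate}
\end{alg}

\section{Illustrative Examples}
\label{sec:ex}

These examples are worked by hand. We report no numerical experiments.

\subsection{Case I: A concealed interaction}
Let $u=\prod_{j\in E}(\xi_j-1)/2$ for an unknown set $E$ of $m\ge2$ inputs, so that $\sigma_n(u)=0$ for $n=2^m$. Only one coefficient $c_{\bm{k}}(u)$ is nonzero, and it has order $m$. A method that starts from the constant and inspects neighboring coefficients sees only zeros. By (\ref{eq:res}), however, every cell containing that index has a nonzero residual until the index is found.

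\subsection{Case II: A narrow peak}
Let $d=1$ and $f(\cos\theta)=\big(\sin((m+\frac12)\theta)/((2m+1)\sin(\theta/2))\big)^p$, with a fixed integer $p\ge2/q$. This polynomial has degree $mp$ and norm $1$, while $\cN(f)=O(1/m)$. So the order $|\Lambda|$ in Theorem~\ref{thm:nik} cannot be reduced. A cell holding $m$ indices may need of order $m$ validation points. Giving $n$ points to each of $n$ cells would cost $n^2$, which is why Algorithm~\ref{alg:search} finds a separate level for each cell.

\subsection{Case III: The second moment}
Let $f=\prod_{j\le m}(1+2\xi_j)$, for which $|\Lambda|=2^m$. Then $\|f\|^2/\int f^2d\nu=3^m=|\Lambda|^{\log_23}$. Hence Theorem~\ref{thm:nik} is false for $q=2$.

\section{Theoretical Exposition}
\label{sec:theory}

Section~\ref{subsec:prelim} proves the moment inequality, Section~\ref{subsec:rec} analyzes the method, and Section~\ref{subsec:dim} treats the class (\ref{eq:class}). In the lower bounds, methods are assumed to be Borel measurable. A randomized method can then be made deterministic against a random $u$ by fixing its best seed.

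\subsection{Preliminaries: A Moment Inequality}
\label{subsec:prelim}

Let $\cT_i$ be the real trigonometric polynomials of degree less than $2^i$. Bernstein's inequality gives $\|p'\|\le2^i\|p\|$ on $\cT_i$. We also use Remez's inequality in the following form: an algebraic polynomial of degree at most $m$ that is bounded by $1$ on a subset of relative measure $\beta$ of an interval is bounded by $(4/\beta)^m$ on that interval. See~\cite{BE} for both.

Let $\Gamma_i$ consist of $2^{i+2}$ equally spaced points on the circle, rotated by a uniform angle, independently for $i=0,1,\ldots$. A maximum point of $|p|$ is within $\pi2^{-i-2}$ of $\Gamma_i$. Taylor's formula there gives $\max_{\Gamma_i}|p|\ge(1-\pi^2/32)\|p\|$ for $p\in\cT_i$, so
\begin{equation}
\label{eq:norming}
\|p\|\le2\max_{\Gamma_i}|p|,\qquad p\in\cT_i.
\end{equation}
Define the random seminorms
\[
e_i(G)=\min_{p\in\cT_i}\ \max_{\Gamma_i\cup\Gamma_{i+1}}|G-p|.
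\]
Integrals over the circle are taken with the uniform probability measure. Choosing $p=0$ and bounding the maximum by a sum gives
\begin{equation}
\label{eq:ei}
\E\,e_i(G)^q\le12\cdot2^i\int|G|^q.
\end{equation}

The next lemma resembles the classical Ul'yanov-type bounds of a strong norm by a series of approximation errors. What matters here are its constants, which must survive a product over arbitrarily many dimensions. They are obtained by showing that, for small $q$, a peak of $G$ contributes at many scales.

\begin{lem}
\label{lem:uni}
There is an absolute $q\in(0,1)$ such that every real trigonometric polynomial $G$ satisfies
\[
\|G\|^q\le\int|G|^q+\frac1{24}\sum_{i\ge0}\E\,e_i(G)^q.
\]
\end{lem}

\begin{proof}
\emph{Constants.} Put $L=192$, $\beta=1/192$ and $W=\pi2^L$. Choose $m$ so large that
\[
\frac{W^{m+1}}{(m+1)!}\le\kappa:=\frac14\Big(\frac\beta4\Big)^m.
\]
Let $\gamma=\kappa/24$, and fix $q>0$ such that
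\begin{equation}
\label{eq:q}
(\kappa\gamma^{96}/120)^q\ge1-\beta.
\end{equation}
In particular $q\le1/96$. We use the following fact.

\smallskip
$(\ast)$ Let $p\in\cT_j$. Consider an arc of half-length at most $\pi2^{L-j}$, centered at a maximum point of $|p|$. Then $|p|\ge\kappa\|p\|$ on this arc, outside a subset of relative measure at most $\beta$.
\smallskip

To see this, rescale the arc to $[-1,1]$ and normalize $p$ to equal $1$ at the center. Its derivative of order $m+1$ is then bounded by $W^{m+1}$, so $p$ is within $\kappa$ of its Taylor polynomial of degree $m$. If $(\ast)$ failed, Remez's inequality would bound that polynomial by $2\kappa(4/\beta)^m=1/2$. But it equals $1$ at the center.

\emph{Reduction.} Let $P_i$ be a best uniform approximation to $G$ from $\cT_i$, and let $E_i=\|G-P_i\|$. The $E_i$ are nonincreasing and eventually zero. The lemma is clear for constant $G$, so we normalize $E_0=1$. Write $e_i=e_i(G)$ and
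\[
M=\|G\|\ge1,\qquad\Delta=M^q-\int|G|^q,\qquad\Sigma=\sum_i\E\,e_i^q.
\]
We must show $\Delta\le\Sigma/24$. The oscillation of $G$ is $2$, so
\begin{equation}
\label{eq:deficit}
\Delta\le M^q-\max(M-2,0)^q\le2.
\end{equation}
It is therefore enough to show $\Sigma\ge48$, and we do so in all but the last case below.

Let $p_l$ attain the minimum in $e_l$. By (\ref{eq:norming}), $\|p_{l+1}-p_l\|\le2(e_l+e_{l+1})$ and $\|P_j-p_{j-1}\|\le2(E_j+e_{j-1})$. For $i<j$ it follows that $E_i\le\|G-p_i\|\le3E_j+4\sum_{l=i}^{j-1}e_l$. Hence, for every realization of the grids,
\begin{equation}
\label{eq:drop}
E_j\le E_i/6\quad\Longrightarrow\quad\sum_{l=i}^{j-1}e_l^q\ge(E_i/8)^q.
\end{equation}
Taking $i=0$ and $j$ large shows that $\Sigma\ge1/2$ always.

Let $i_0=0$ and, as long as $E_{i_t}>0$, let $i_{t+1}$ be the least index with $E_{i_{t+1}}\le E_{i_t}/6$. Suppose $E_{i_{t+1}}\ge\gamma E_{i_t}$ for $t=0,\ldots,95$. Then (\ref{eq:drop}) and (\ref{eq:q}) give $\Sigma\ge\sum_{t<96}(\gamma^t/8)^q\ge48$, and we are done. Otherwise take the first $t$ at which this fails, and set $j=i_{t+1}$. Since $E_{j-1}>E_{i_t}/6$,
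\begin{equation}
\label{eq:gap}
E_{j-1}\ge\gamma^{96}/6,\qquad E_j\le\kappa E_{j-1}/4.
\end{equation}

\emph{The case $j>L$.} Fix $i$ with $j-L\le i<j$, and condition on $\Gamma_i$. Let $p\in\cT_i$ minimize $\max_{\Gamma_i}|G-p|$. Then $\|p-p_i\|\le4e_i$ by (\ref{eq:norming}), so $|G-p|\le5e_i$ on $\Gamma_{i+1}$. The polynomial $P_j-p\in\cT_j$ does not depend on $\Gamma_{i+1}$, and its norm is at least $E_i-E_j\ge E_{j-1}/2$. Consider the arc of half-length $\pi2^{-i-3}$ centered at a maximum point of $|P_j-p|$. The grid $\Gamma_{i+1}$ has one point in this arc, and that point is uniformly distributed there. By $(\ast)$ and (\ref{eq:gap}), with probability at least $1/2$,
\[
5e_i\ge\kappa E_{j-1}/2-E_j\ge\kappa E_{j-1}/4\ge\kappa\gamma^{96}/24.
\]
By (\ref{eq:q}), $\E\,e_i^q\ge1/4$. There are $L$ such indices $i$, so $\Sigma\ge48$.

\emph{The case $j\le L$.} Now $(\ast)$ applies to $P_j$ on the whole circle. We have $E_j\le\kappa M/4$ and $\|P_j\|\ge M/2$, so $|G|\ge\kappa M/4$ outside a set of measure at most $\beta$. If $M\le4$, then (\ref{eq:q}) gives $\Delta\le M^q(1-(1-\beta)^2)\le4\beta=1/48$. If $M>4$, then (\ref{eq:deficit}) gives $\Delta\le2q(M-2)^{q-1}\le1/48$. In both cases $\Delta\le\Sigma/24$, because $\Sigma\ge1/2$.
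\end{proof}

\begin{thm}
\label{thm:nik}
Let $q$ be as in Lemma~\ref{lem:uni}. For every $d$, every lower set $\Lambda\subset\mathbb{N}_0^d$ and every $f\in\cP_\Lambda$,
\[
\|f\|^q\le|\Lambda|\,\cN(f).
\]
\end{thm}

\begin{proof}
We use induction on $d$. The case $d=0$ is trivial, as is the case of empty $\Lambda$. The slices $\Lambda_l=\{\bm{k}':(l,\bm{k}')\in\Lambda\}$ are lower sets that decrease with $l$. Put $n_l=|\Lambda_l|$. Since $\Lambda$ is lower,
\[
G_{\bm{y}}(\theta):=f(\cos\theta,\bm{y})=\sum_l\cos(l\theta)f_l(\bm{y}),\qquad f_l\in\cP_{\Lambda_l}.
\]
Choose $\bm{y}^\star$ so that $G=G_{\bm{y}^\star}$ has $\|G\|=\|f\|$. For each $\theta$, the function $\bm{y}\mapsto G_{\bm{y}}(\theta)$ lies in $\cP_{\Lambda_0}$. The induction hypothesis, integrated over $\theta$, gives $\int|G|^q\le n_0\cN(f)$.

Fix $i$ and a realization of the grids. By the Hahn--Banach theorem there is a linear functional $\chi$ with $|\chi|\le e_i$ and $\chi(G)=e_i(G)$. It vanishes on $\cT_i$, so $\bm{y}\mapsto\chi(G_{\bm{y}})$ lies in $\cP_{\Lambda_{2^i}}$. The induction hypothesis gives
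\[
e_i(G)^q\le n_{2^i}\int|\chi(G_{\bm{y}})|^q\,d\nu(\bm{y})\le n_{2^i}\int e_i(G_{\bm{y}})^q\,d\nu(\bm{y}).
\]
By (\ref{eq:ei}), $\E\,e_i(G)^q\le12\cdot2^in_{2^i}\cN(f)$. Lemma~\ref{lem:uni} now yields
\[
\|f\|^q\le\Big(n_0+\frac{n_1}2+\sum_{i\ge1}2^{i-1}n_{2^i}\Big)\cN(f).
\]
As $2^{i-1}n_{2^i}\le\sum_{2^{i-1}<l\le2^i}n_l$, the bracket is at most $\sum_ln_l=|\Lambda|$.
\end{proof}

\subsection{Recovery on an Unknown Lower Set}
\label{subsec:rec}

\begin{thm}
\label{thm:main}
There are absolute constants $C$ and $C_0$ with the following property. Let $n\ge2$, $P\ge1$ and $\delta\in(0,1)$, and let $u$ be a bounded Borel function on $[-1,1]^d$ with $\sigma_n(u)\le2^P$. Algorithm~\ref{alg:main} evaluates $u$ at no more than
\[
C_0\,n\,(\log n)^2\,\log(2d)\,\log\frac{nP\log_2(2d)}{\delta}
\]
points, and returns $\hat u=I_{\hat\Lambda}u$ with $\hat\Lambda$ lower and $|\hat\Lambda|\le n$. With probability at least $1-\delta$,
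\[
\|u-\hat u\|\le n^C\big(\sigma_n(u)+2^{-P}\big).
\]
The number of real operations, elementary functions included, is almost surely polynomial in $n$, $d$, $P$ and $\log(1/\delta)$.
\end{thm}

\begin{remark}
No continuity is required of $u$. A bounded deterministic solver error can therefore be regarded as part of $u$, and it increases $\sigma_n(u)$ by at most its size.
\end{remark}

For the proof, fix $\Lambda$ and $f$ attaining (\ref{eq:sigma}). For a cell $v$ let $n_v=|\Lambda\cap v|$. If $n_v\ge1$ we call $v$ \emph{occupied}, and set $b(v)=\lceil\log_2n_v\rceil\le B$.

\begin{lem}
\label{lem:cells}
Let $v=(\bm{a},J)$ be a cell.
\begin{enumerate}
\item[(i)] For every finite $S\subset v$, the function $g=r_{v,S}(f)$ satisfies $\|g\|^q\le2n_v\cN(g)$.
\item[(ii)] If $\bm{a}'\le\bm{a}$, then $n_{(\bm{a}',J)}\ge n_v$. If $J=\{j\}$, then each child $v'=(\bm{a}+l\bm{e}_j,J')$ has $n_{v'}\le n_v/l$.
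\item[(iii)] The sum of $n_v$ over all cells with a given value of $|J|$ is at most $nB$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $V=\{\bm{k}-\bm{a}:\bm{k}\in\Lambda\cap v\}$, and let $V'$ be obtained from $V$ by setting the entries in $J$ to zero. Suppose $\bm{m}\le\bm{k}-\bm{a}$ with $\bm{k}\in\Lambda\cap v$. If $\bm{m}$ has a nonzero entry in $J$, then $\bm{m}\in V$. Otherwise choose $j\in J$ with $k_j>0$; then $\bm{m}+\bm{e}_j\in V$, so $\bm{m}\in V'$. Thus $V\cup V'$ is a lower set with at most $2n_v$ elements. Now apply (\ref{eq:res}) and Theorem~\ref{thm:nik}.

(ii) The map $\bm{k}\mapsto\bm{k}-\bm{a}+\bm{a}'$ sends $\Lambda\cap v$ injectively into $\Lambda\cap(\bm{a}',J)$. For the second claim, the $l$ disjoint children $(\bm{a}+l'\bm{e}_j,J')$ with $1\le l'\le l$ therefore contain at least $n_{v'}$ elements of $\Lambda$ each.

(iii) An index $\bm{k}\in\Lambda$ has at most $B$ nonzero entries, because $w(\bm{k})\le n$. It lies in one cell for each dyadic interval that meets its support, and in no other.
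\end{proof}

Call a tolerance of Algorithm~\ref{alg:main} \emph{admissible} if $\tau\ge\sigma_n(u)$. For such $\tau$, (\ref{eq:coef}) shows that every retained index has $c_{\bm{k}}(f)\ne0$. Hence $S(v,b)\subset\Lambda\cap v$ for all $v$ and $b$. For any $S\subset\Lambda\cap v$ we have $\|r_{v,S}(u-f)\|\le(2n^2+n^3)\tau\le2n^3\tau$, and so
\begin{equation}
\label{eq:noise}
|\cN_b(r_{v,S}(u))-\cN_b(r_{v,S}(f))|\le\eta.
\end{equation}

\begin{lem}
\label{lem:search}
With probability at least $1-\delta$, the following holds for all admissible tolerances. An unoccupied cell is never opened. An occupied cell $v$ is not opened at any level above $b(v)$, and
\begin{equation}
\label{eq:claim}
\cN\big(r_{v,S(v,b)}(f)\big)\le n_v16^{b(v)+1}\eta,\qquad b(v)\le b\le B.
\end{equation}
\end{lem}

\begin{proof}
We regard $S(v,b)$ as defined for all $v$ and $b$, whether or not the call is made. It depends only on $X_0,\ldots,X_b$.

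Fix an admissible $\tau$, an occupied $v$ and a level $b\ge b(v)$. The function $g=r_{v,S(v,b-1)}(f)$ is independent of $X_b$. If $g\ne0$, Lemma~\ref{lem:cells}(i) shows that the variables $|g(\bm{\xi})|^q/(2^{b+1}\cN(g))$, $\bm{\xi}\in X_b$, lie in $[0,1]$. Their sum has conditional mean $R/2$. By Chernoff's inequality,
\begin{equation}
\label{eq:conc}
\tfrac12\cN(g)\le\cN_b(g)\le2\cN(g)
\end{equation}
with probability at least $1-2e^{-R/16}$. There are at most $2P+1$ tolerances, $nB(D+1)$ occupied cells and $B+1$ levels. By (\ref{eq:params}), all of these inequalities hold with probability at least $1-\delta$. Assume that they do.

If $v$ is unoccupied, its residual for $f$ is zero, and by (\ref{eq:noise}) it passes every test. For occupied cells we use induction from children to parents.

First let $b=b(v)$, so that $2^b\le2n_v$. If $v$ is not opened at this level, then (\ref{eq:conc}) and (\ref{eq:noise}) give
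\[
\cN\big(r_{v,S(v,b)}(f)\big)\le2(2\cdot32^b+1)\eta\le12\,n_v16^b\eta.
\]
Suppose instead that $v$ is opened. If $J=\{j\}$, every index $\bm{a}+l\bm{e}_j\in\Lambda\cap v$ has $l\le n_v\le2^b$, so it is examined. If it is not retained, its coefficient in $f$ has modulus at most $2n^2\tau$, whose $q$th power is at most $\eta$. For either type of $J$, Lemma~\ref{lem:cells}(ii) shows that every occupied child $v'$ is called at a level at least $b(v')$. So (\ref{eq:claim}) applies to that call. By (\ref{eq:res}) and (\ref{eq:split}), the residual of $v$ is the sum of the unretained coefficients and the residuals of the children, each multiplied by a function bounded by $1$. These pieces partition $\Lambda\cap v$, and $b(v')\le b(v)$. Subadditivity of $\cN$ gives (\ref{eq:claim}) for $b=b(v)$.

Now let $b>b(v)$, and suppose that (\ref{eq:claim}) holds at level $b-1$. Then $\cN(g)\le2^{b-1}16^b\eta$ for $g=r_{v,S(v,b-1)}(f)$. By (\ref{eq:conc}) and (\ref{eq:noise}), the test statistic is at most $32^b\eta+\eta$. So $v$ is not opened, and $S(v,b)=S(v,b-1)$.
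\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The algorithm never uses more than $N_0+n$ evaluations, which is of the stated order. For the error bound we work on the event of Lemma~\ref{lem:search}.

\emph{The budget suffices.} We show that all admissible tolerances together use at most $N_0$ points. For $v=(\bm{a},J)$ define a set $Y(v,b)$, which increases with $b$ and does not depend on $\tau$, as follows.
\begin{itemize}
\item If $|J|>1$, it consists of the points $[\bm{a},i,\bm{\xi}]$ with $\bm{\xi}\in X_0\cup\cdots\cup X_b$, where $i$ is the left endpoint of a half of $J$ or $i=\max J+1$. There are at most $6R2^b$ of them.
\item If $J=\{j\}$, it consists of the points $[\bm{a}+l\bm{e}_j,i,\bm{\xi}]$ with $0\le l\le2^b$, where $i$ is the left endpoint of a member of $\mathcal{J}_j$ or $i=d+1$, and $\bm{\xi}\in X_{b'}$ for some $b'\le b-\lfloor\log_2\max(l,1)\rfloor$. Summing over dyadic ranges of $l$, there are at most $2R2^b(b+2)(D+1)$ of them.
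\end{itemize}
Suppose $(\bm{a},J)$ is opened at level $b$. The coefficients it examines, and the tests of its children at their assigned and all lower levels, use only points of $\bigcup_{\bm{a}'\le\bm{a}}Y((\bm{a}',J),b)$. By Lemmas~\ref{lem:search} and~\ref{lem:cells}(ii), each cell $v'=(\bm{a}',J)$ here is occupied and has $b(v')\ge b$. Thus every point used lies in $Y(v',b(v'))$ for some occupied $v'$, except for at most $8Rn$ points used to test the root. Since $2^{b(v')}\le2n_{v'}$, Lemma~\ref{lem:cells}(iii) bounds the total by
\[
8Rn+12RnBD+4RnB(B+2)(D+1)\le N_0.
\]

\emph{The error.} The admissible tolerances come first in the loop. During them $\hat\Lambda\subset\Lambda$ and the budget is not exceeded, so all of them are completed. The last one satisfies $\tau\le\max(2\sigma_n(u),2^{-P})$. Let $S$ be its output, and put
\[
g=f-\sum_{\bm{k}\in S\cup\{\bm{0}\}}c_{\bm{k}}(f)h_{\bm{k}}=r_{v_0,S}(f)\in\cP_\Lambda.
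\]
Theorem~\ref{thm:nik} and (\ref{eq:claim}) give $\|g\|^q\le n^216^{B+1}\eta\le256n^6\eta$. Whatever happens later, the final $\hat\Lambda$ contains $S\cup\{\bm{0}\}$ and has at most $n$ elements. So $f-g\in\cP_{\hat\Lambda}$, and by (\ref{eq:leb}),
\[
\|u-\hat u\|\le(1+n^3)\|u-f+g\|\le(1+n^3)\big(1+2n^3(256n^6)^{1/q}\big)\tau.
\]
As $n\ge2$, this is the asserted bound.

\emph{The running time.} A test of $(\bm{a},J)$ at level $b$ evaluates $u$ at $[\bm{a},\min J,\bm{\xi}]$ for $\bm{\xi}\in X_b$. Almost surely, such a point determines $\bm{a}$, $\min J$ and $b$. So at most $(D+1)N_0$ tests are completed for each tolerance, admissible or not. Each retained index has its own evaluation point $\bm{t}_{\bm{k}}$, so every set $S$ has at most $N_0$ elements. Each functional involves at most $n$ values, and each opening makes at most $2nD$ calls. The total work is therefore polynomial.
\end{proof}

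The next result shows that Theorem~\ref{thm:main} is optimal apart from the polylogarithmic factors and the value of $C$.

\begin{prop}
\label{prop:limits}
Let $d\ge n\ge2$ and $L,N\ge1$. Suppose that a randomized adaptive method uses at most $N$ evaluations and, given any positive $h\ge\sigma_n(u)$, attains $\|u-\hat u\|\le Lh$ with probability at least $9/10$, for every bounded Borel $u$. Then
\[
L+1\ge\frac{n-1}{\sqrt{2n\log(20N)}}\qquad\mbox{and}\qquad(4nL)^N\ge\frac9{10}\binom d{n-1}.
\]
\end{prop}

\begin{proof}
Let $f=\sum_{j<n}\pm\xi_j$ with random signs, let $h=\sqrt{2n\log(20N)}$, and let $u=\mathrm{sign}(f)\max(|f|-h,0)$. Consider the points chosen by the method when all answers are zero. By Hoeffding's inequality, $u$ vanishes at all of them with probability at least $9/10$. In that event $u$ and $-u$ produce the same output, so the error is at least $n-1-h$ for one of them. This gives the first bound.

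For the second, let $u$ be $\sum_{j\in E}\xi_j$ rounded to the nearest multiple of $1/(2L)$, where $E$ is a random set of $n-1$ inputs, and take $h=1/(4L)$. A successful output is within $1/2$ of this sum, and so determines $E$. Each evaluation has at most $4nL$ possible values.
\end{proof}

\subsection{Scaling with Dimension}
\label{subsec:dim}

Fix $\alpha>0$. Let $\psi_{\bm{k}}$ be the Legendre polynomials, orthonormal for the uniform distribution on $\Omega$. Let $\mathcal{U}_d$ be the set of functions that satisfy (\ref{eq:class}) for some permutation $\phi$. We say that input $\phi(i)$ has \emph{rank} $i$.

Let $n(T)$ be the number of finitely supported $\bm{k}$ with $\alpha\sum_ii^2k_i\le T$. This is the size of the anisotropic order basis with $p_i=T/(\alpha i^2)$. The number of partitions of $m$ into squares is asymptotic to $c_1m^{-7/6}\exp(c_2m^{1/3})$, for positive constants $c_1$ and $c_2$~\cite{Wright}. Summing over $m\le T/\alpha$ gives, for some $\omega=\omega(\alpha)>0$,
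\begin{equation}
\label{eq:wright}
n(T)\asymp T^{-1/2}\exp(\omega T^{1/3}),\qquad T\ge1.
\end{equation}
In this subsection, implied constants depend only on $\alpha$.

\begin{thm}
\label{thm:dim}
There are positive $\epsilon_0$, $c_\alpha$ and $C_\alpha$, depending only on $\alpha$, such that the following hold for $0<\epsilon\le\epsilon_0$. Put $T=\log(1/\epsilon)$ and $n_\star=n(T)$, and assume that evaluations are exact.
\begin{enumerate}
\item[(a)] For every $d$ there is a randomized adaptive method that attains $\|u-\hat u\|\le\epsilon$ with probability at least $9/10$, for each $u\in\mathcal{U}_d$, using at most
\[
C_\alpha\big(n_\star\log^4n_\star+\sqrt T\,\log^*d\big)
\]
evaluations. Its number of real operations is polynomial in $n_\star$ and $d$.
\item[(b)] Let $d\ge\sqrt{T/\alpha}$. Suppose that a randomized adaptive method uses at most $N$ evaluations, and has root-mean-square error at most $\epsilon$ under the uniform distribution with probability at least $9/10$, for each $u\in\mathcal{U}_d$. Then
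\[
N\ge c_\alpha(n_\star+\log^*d).
\]
If the points are chosen non-adaptively, then also $N\ge c_\alpha(\log d)^{1/3}$.
\end{enumerate}
\end{thm}

\begin{remark}
Part (a) is compatible with the factor $\log d$ forced by Proposition~\ref{prop:limits}. In the class $\mathcal{U}_d$, the interference from the other inputs falls very quickly as they are frozen, so each measurement carries exponentially more usable digits than the previous one. The proof uses difference quotients with steps as small as $\epsilon^{1+o(1)}d^{-3}$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:dim}(a)]
Throughout, $\epsilon$ is small in terms of $\alpha$, and we stop the method if it would exceed the stated number of evaluations. Write $s_i=e^{-\alpha i^2}$. The univariate $\psi_k$ has norm $\sqrt{2k+1}\le k+1$. By Markov's inequality, its first two derivatives have norm at most $(k+1)^5$. Since $\sum_{k\ge1}(k+1)^5s_i^k=O(s_i)$ and $\sum_{i>r}s_i=O(s_r)$, there is $A=A(\alpha)\ge1$ such that, for all $u\in\mathcal{U}_d$ and all $r\ge1$,
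\begin{equation}
\label{eq:deriv}
\sum_{i>r}\|\partial_{\phi(i)}u\|\le As_r,\qquad\sum_{j,l}\|\partial_j\partial_lu\|\le A.
\end{equation}
Also $\|\psi_{\bm{k}}\|\le w(\bm{k})\le n(\alpha\sum_ii^2k_{\phi(i)})$. By (\ref{eq:wright}), truncating $u$ to the indices with $\alpha\sum_ii^2k_{\phi(i)}\le T'$ therefore causes a uniform error of at most
\begin{equation}
\label{eq:trunc}
\sum_{m\ge0}n(T'+m+1)^2e^{-T'-m}=O\big(n(T')^2e^{-T'}\big).
\end{equation}
With $C$ from Theorem~\ref{thm:main}, set
\[
T'=T+(C+3)\log n_\star,\quad n=n(T'),\quad r_0=\big\lceil\sqrt{2T/\alpha}\,\big\rceil,\quad\rho=\frac{\epsilon}{8r_0n^3}.
\]
By (\ref{eq:wright}), $T'=T+O(T^{1/3})$, $n=O(n_\star)$ and $\rho=\epsilon^{1+o(1)}$. For $r\ge r_0$ we have $8^rs_r\le s_r^{3/4}\le\epsilon^{3/2}$, and hence
\begin{equation}
\label{eq:snr}
As_r\le\frac{\rho}{100\cdot8^r},\qquad r\ge r_0.
\end{equation}

\emph{Step 1: a surrogate in grouped inputs.} Assign the inputs independently and uniformly to $20r_0^2$ groups. With probability at least $39/40$, the inputs of rank at most $r_0$ fall in different groups. Assume that they do. Let $U(\bm{z})$ be the value of $u$ when all inputs in group $l$ equal $z_l$.

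The truncation in (\ref{eq:trunc}) involves only inputs of rank at most $r_0$. As a polynomial in $\bm{z}$ it is thus supported on a lower set of size at most $n$, and $n^C\sigma_n(U)=O(\epsilon/n_\star)$. Apply Theorem~\ref{thm:main} to $U$, with $P=\lceil3T\rceil$ and $\delta=1/40$. Since $T\asymp\log^3n_\star$, this takes $O(n_\star\log^4n_\star)$ evaluations. With probability at least $39/40$ it gives $\hat U=I_{\hat\Lambda}U$ with $\|U-\hat U\|\le\epsilon/4$.

Let $\bm{z}^{(l)}$ denote $\bm{z}$ with its $l$th entry replaced by $t_0$. Call group $l$ \emph{active} if $|U(\bm{z})-U(\bm{z}^{(l)})|\ge\rho$ at some interpolation point $\bm{z}$ of $\hat\Lambda$. Both values are known and agree with those of $\hat U$, because $\bm{z}^{(l)}$ is also an interpolation point. If $l$ is inactive, apply (\ref{eq:leb}) to $\hat U(\bm{z})-\hat U(\bm{z}^{(l)})\in\cP_{\hat\Lambda}$. It shows that changing $z_l$ changes $\hat U$ by at most $2n^3\rho$. If $l$ is active, then (\ref{eq:deriv}) and (\ref{eq:snr}) show that it contains an input $j^\star$ of rank at most $r_0$. There are thus at most $r_0$ active groups.

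\emph{Step 2: locating $j^\star$ in an active group $J$.} On the segment from $\bm{z}$ to $\bm{z}^{(l)}$, the mean slope of $U$ has modulus at least $\rho/2$. Bisect the segment $O(T)$ times, always keeping the steeper half, until its length is at most $\rho/(4A)$. By (\ref{eq:deriv}), an endpoint then gives $\bm{\xi}\in\Omega$, constant on $J$, at which the derivatives $y_j=\partial_ju(\bm{\xi})$ satisfy $|\sum_{j\in J}y_j|\ge\rho/4$. By (\ref{eq:snr}), $|y_{j^\star}|\ge\rho/5$.

We now shrink $J$ in rounds $t=0,1,\ldots$, for as long as $r_t<d$, where $r_{t+1}=\min(2^{r_t},d)$. There are at most $\log^*d$ rounds. The invariant is that $j^\star\in J$, and that all other members of $J$ have rank above $r_t$.

In round $t$, put $K=r_{t+1}^3\le8^{r_t}$ and $\zeta=\rho/(100K)$. Give each $j\in J$ an independent uniform label $\theta_j\in\{1/K,2/K,\ldots,1\}$. Form the difference quotients $Q_0$ and $Q_1$ of $u$ at $\bm{\xi}$ in the directions $\sum_{j\in J}\bm{e}_j$ and $\sum_{j\in J}\theta_j\bm{e}_j$. Use the step $\pm\zeta/A$, with the sign chosen to stay in $\Omega$. This takes two evaluations. By (\ref{eq:deriv}) and (\ref{eq:snr}),
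\[
|Q_0-y_{j^\star}|\le2\zeta,\qquad|Q_1-\theta_{j^\star}y_{j^\star}|\le2\zeta.
\]
Therefore $|Q_0|\ge\rho/6$ and $|Q_1/Q_0-\theta_{j^\star}|\le24\zeta/\rho<1/(2K)$. Rounding reveals $\theta_{j^\star}$, and we keep only the inputs with this label.

The probability that another input of rank at most $r_{t+1}$ is kept is at most $r_{t+1}/K=r_{t+1}^{-2}$. The $r_t$ at least double in every round but the last. So the failure probabilities, summed over all rounds and active groups, total at most $2/r_0\le1/20$. If no failure occurs, the process ends with $J=\{j^\star\}$. This step uses $O(r_0T)+2r_0\log^*d$ evaluations in all.

\emph{Step 3: the output.} Set $\hat u(\bm{\xi})=\hat U(\bm{z})$, where $z_l$ is the value of the located input if $l$ is active, and $z_l=t_0$ otherwise. To bound the error, let $z_l'=\xi_{\phi(i)}$ if group $l$ contains $\phi(i)$ with $i\le r_0$, and $z'_l=t_0$ otherwise. Then $|u(\bm{\xi})-U(\bm{z}')|\le2As_{r_0}\le\epsilon/4$. The points $\bm{z}$ and $\bm{z}'$ differ in at most $r_0$ coordinates, all inactive. Hence
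\[
|u(\bm{\xi})-\hat u(\bm{\xi})|\le\epsilon/4+\epsilon/4+2r_0n^3\rho\le\epsilon.
\]
The total failure probability is at most $1/10$, and each step takes polynomially many operations.
\end{proof}

For the lower bound we show that the leading input can hide behind the others. Exact observations can carry unlimited information, so we do not count bits. We construct many alternatives that give exactly the same observations.

Let $1\ge s_1\ge s_2\ge\cdots>0$ be any sequence, and let $\phi$ be a uniformly random permutation of $\{1,\ldots,d\}$. Given $\phi$, let $\bm{x}\in\mathbb{R}^d$ have independent entries, with $x_{\phi(i)}$ uniform on $[-s_i,s_i]$. For integers $N\ge M\ge1$, define $K_0=12\cdot2^M$ and
\begin{equation}
\label{eq:rec}
\mu_t=NK_t,\quad h_t=\frac{s_{\mu_t}}{2K_0\mu_t},\quad H_t=\Big\lceil\frac{2N}{h_t}\Big\rceil^N,\quad K_{t+1}=2K_0K_tH_t.
\end{equation}

\begin{lem}
\label{lem:hide}
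Suppose that a deterministic method observes $N<d$ linear functionals of $\bm{x}$, in $M$ batches of fixed sizes, each chosen using the earlier observations. Suppose it then lists at most $d/K_M$ coordinates. The list contains $\phi(1)$ with probability at most $1/4$.
\end{lem}

\begin{proof}
We may assume that the measurement vectors are orthonormal. Indeed, Gram--Schmidt orthogonalization, with any dependent vector replaced by a new direction, loses no information.

We prove a stronger claim, in which extra information is disclosed after the observations. For $1\le r\le m\le d$, let $\mathcal{W}_{r,m}$ consist of the sequence $\phi(2),\ldots,\phi(r)$ and the unordered set of \emph{candidates}
\[
\mathcal{C}=\{\phi(1)\}\cup\{\phi(r+1),\ldots,\phi(m)\}.
\]

\emph{Claim.} For all $r$ and $m$, any list $\mathcal{L}\subset\mathcal{C}$ that is determined by the first $t$ batches and $\mathcal{W}_{r,m}$, and has $|\mathcal{L}|\le|\mathcal{C}|/K_t$, contains $\phi(1)$ with probability at most $\delta_t=(3\cdot2^t-2)/K_0$.

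The lemma is the case $t=M$, $r=1$, $m=d$. For $t=0$ the claim holds because $\phi(1)$ is uniform on $\mathcal{C}$ given $\mathcal{W}_{r,m}$. Assume the claim for $t$, write $\mu,h,H$ for $\mu_t,h_t,H_t$, and let $\mathcal{L}$ be a list as in the claim for $t+1$.

We may assume $|\mathcal{C}|\ge K_{t+1}\ge2\mu$, since otherwise $\mathcal{L}$ is empty. If $r<\mu$, replace $r$ by $\mu$ and intersect $\mathcal{L}$ with the new candidate set. This discloses more, and removes at most half of the candidates. So it suffices to treat the case
\[
r\ge\mu,\qquad|\mathcal{L}|\le2|\mathcal{C}|/K_{t+1}.
\]
Let $\bm{y}$ be the observations in the first $t+1$ batches. Let $\bm{A}$ be the corresponding measurement matrix, with columns $\bm{A}_j$. The matrix $\bm{A}$ is already determined by the first $t$ batches. The vectors that produce $\bm{y}$ are exactly those in the affine space $V_{\bm{y}}=\{\bm{x}:\bm{A}\bm{x}=\bm{y}\}$. Applying Fubini's theorem once for each batch gives, for Borel $F\ge0$,
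\begin{equation}
\label{eq:fubini}
\int_{\mathbb{R}^d}F=\int d\bm{y}\int_{V_{\bm{y}}}F,
\end{equation}
where $V_{\bm{y}}$ carries its Euclidean volume.

For a set $E$ of coordinates, let $\mathcal{S}(E)\subset E$ index a basis of maximal volume for the span of the columns $\bm{A}_j$, $j\in E$, with ties broken lexicographically. Then $|\mathcal{S}(E)|\le N$. By Cramer's rule, every such column has coefficients in $[-1,1]$ in this basis. We now exclude three events.

First, $\mathcal{S}(\{\phi(1),\ldots,\phi(\mu)\})$ is a list of size at most $\mu/K_t$, determined by $t$ batches and $\mathcal{W}_{1,\mu}$. It contains $\phi(1)$ with probability at most $\delta_t$. Put $\mathcal{S}=\mathcal{S}(\{\phi(2),\ldots,\phi(\mu)\})$, which is disjoint from $\mathcal{C}$. Call a candidate $j$ \emph{covered} if
\[
\bm{A}_j=\sum_{l\in\mathcal{S}}\theta_{j,l}\bm{A}_l\quad\mbox{with}\quad\bm{\theta}_j\in[-N,N]^{\mathcal{S}}.
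\]
Outside the first event, $\bm{A}_{\phi(1)}$ is a combination, with coefficients in $[-1,1]$, of at most $N$ of the columns $\bm{A}_{\phi(2)},\ldots,\bm{A}_{\phi(\mu)}$. So $\phi(1)$ is covered.

Second, partition $[-N,N]^{\mathcal{S}}$ into at most $H$ cubes of side at most $h$. Sort the covered candidates into classes according to the cube containing $\bm{\theta}_j$. Call a class \emph{large} if it has at least $|\mathcal{C}|/(K_tH)$ members. The other classes together form a list of size at most $|\mathcal{C}|/K_t$, determined by $t$ batches and $\mathcal{W}_{r,m}$. It contains $\phi(1)$ with probability at most $\delta_t$.

Third, call $\bm{x}$ \emph{interior} if $|x_{\phi(i)}|\le s_i-2h$ for $2\le i\le\mu$. This fails with probability at most $2h\mu/s_\mu=1/K_0$.

It remains to bound the probability that $\bm{x}$ is interior and that $\phi(1)$ lies both in $\mathcal{L}$ and in a large class. Fix the values of $\bm{y}$ and $\mathcal{W}_{r,m}$. These fix $\mathcal{L}$, $\mathcal{S}$, the classes and the set of interior vectors. For $j\in\mathcal{C}$, let $Z_j$ be the density of $\bm{x}$ on the event that $\mathcal{W}_{r,m}$ takes the fixed value and $\phi(1)=j$. Thus
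\[
Z_j(\bm{x})=\frac1{d!}\sum_\phi\prod_{i=1}^d\frac{\bm{1}\{|x_{\phi(i)}|\le s_i\}}{2s_i},
\]
where the sum is over the permutations in that event.

For $j$ and $j'$ in the same class, define a linear map $\Theta$ as follows. It exchanges $x_j$ and $x_{j'}$, and adds $(x_j-x_{j'})(\theta_{j,l}-\theta_{j',l})$ to $x_l$ for each $l\in\mathcal{S}$. Then $\bm{A}\Theta=\bm{A}$ and $\Theta^2$ is the identity. So $\Theta$ restricts to an affine involution of $V_{\bm{y}}$, and preserves its volume.

Where $Z_j>0$, the map $\Theta$ moves each entry in $\mathcal{S}$ by at most $2h$. Composition with the transposition of $j$ and $j'$ is a bijection between the permutations that define $Z_j$ and those that define $Z_{j'}$. It follows that $Z_j(\bm{x})\le Z_{j'}(\Theta\bm{x})$ for every interior $\bm{x}$. If $j$ is in a large class, we integrate this inequality and average over $j'$ in the class, to get
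\[
\int_{V_{\bm{y}}}Z_j\,\bm{1}_{\mathrm{interior}}\le\frac{K_tH}{|\mathcal{C}|}\sum_{j'\in\mathcal{C}}\int_{V_{\bm{y}}}Z_{j'}.
\]
Sum over such $j\in\mathcal{L}$, integrate over $\bm{y}$ using (\ref{eq:fubini}), and sum over the values of $\mathcal{W}_{r,m}$. The remaining probability is at most $2K_tH/K_{t+1}=1/K_0$. The total is $2\delta_t+2/K_0=\delta_{t+1}$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}(b)]
\emph{Dependence on $n_\star$.} The class contains the coefficient ball of radius $2\epsilon$ in a space of dimension $n'=n(T-\log2)\asymp n_\star$. Let the coefficient vector be uniform on the boundary of this ball, and suppose $N\le n'/2$. Evaluations are linear functionals of this vector, and we may orthonormalize them as before. By rotation invariance, the observations have the law of $N$ fixed coordinates. So the component orthogonal to the measurements has norm at least $\sqrt2\,\epsilon$ with probability at least $1/2$. Given the observations, that component is symmetric under a change of sign. The method therefore fails with probability at least $1/4$, a contradiction. Hence $N>n'/2$.

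\emph{Dependence on $d$.} We may assume $N<d$ and $\epsilon\le s_1/4$, where $s_i=e^{-\alpha i^2}$. Take $u=\sum_jx_j\psi_1(\xi_j)\in\mathcal{U}_d$, with $\bm{x}$ as in Lemma~\ref{lem:hide}. With probability at least $2/5$, the method succeeds and $|x_{\phi(1)}|\ge s_1/2$. In that event the linear Legendre coefficients $\hat{\bm{x}}$ of the output satisfy $|\hat x_{\phi(1)}|\ge s_1/4$ and $\sum_j\hat x_j^2=O(1)$. So $\phi(1)$ is among the $m_\alpha$ largest entries of $\hat{\bm{x}}$ in modulus, for a constant $m_\alpha$. Lemma~\ref{lem:hide} forces
\begin{equation}
\label{eq:forced}
d<m_\alpha K_M.
\end{equation}
For an adaptive method take $M=N$. Then $K_t\ge K_0\ge N$, and (\ref{eq:rec}) gives $\log_2K_{t+1}=O(K_t^5)$. For a large enough constant $C'$, the numbers $K'_t=C'K_t^5$ therefore satisfy $K'_{t+1}\le2^{K'_t}$. By (\ref{eq:forced}),
\[
\log^*d\le N+\log^*N+O(1).
\]
Together with $N>n'/2$, this proves the first assertion. For a non-adaptive method take $M=1$. Then $K_0=24$ and $\log K_1=O(N^3)$, so (\ref{eq:forced}) gives $\log d=O(N^3)$.
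\end{proof}

\begin{remark}
The derivation of (\ref{eq:forced}) uses only linear functions of the inputs. It applies to any positive, nonincreasing, square-summable sequence $s_i\le1$, to Gaussian as well as uniform inputs, and to arbitrary scalar linear measurements of $u$. Since $K_N$ is always finite, no such decay allows accuracy $s_1/4$ with a number of samples independent of $d$, when the ranking is unknown.
\end{remark}

\section{Conclusions}

For inputs in a box, a lower basis whose uniform error is within a fixed power of $n$ of the best can be found in polynomial time, from a number of evaluations nearly linear in $n$. The method validates with a low moment of the residual, and gives each part of the basis a number of samples proportional to its own size.

For the smooth class of~\cite{HD}, with Legendre polynomials and exact evaluations, this removes the assumption that a good basis has already been found. The guarantee is for the method given here, and we make no claim about the BASE-PC iteration itself. Not knowing the ranking costs logarithmic factors in the basis size, plus an additive term that is of order $\log^*d$ at fixed accuracy and that no method can avoid.

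The main remaining problem is to prove Theorem~\ref{thm:nik} with a moderate $q$, which is a prerequisite for practical use. It would also be of interest to determine how the coefficient of $\log^*d$ depends on $\epsilon$, and to obtain upper bounds for Hermite expansions.

\end{document}
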